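# Replanning Beats the Ratio 5 for Maximizing Revenue in Online Dial-a-Ride

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the revenue version of the Online Dial-a-Ride Problem, one server receives ride requests over time and tries to earn as much as possible before a time limit $T$. We study graphs whose edge weights are at most $T/f$, and call a period of length $T/f$ a segment. The best known competitive ratio is 5, attained by the Segmented Best Path (SBP) algorithm, with an additive term equal to the optimum's revenue in the last two segments. We give a deterministic algorithm with ratio $23/6<3.84$ and the same additive term. It never interrupts a ride, but it may drive to a source and then change its plan. For servers that must serve every request they start driving to, we obtain ratio $22/5$ on metric graphs and a deterministic lower bound of 3 for $f\ge5$. If the additive term covers the last $\ell>4$ segments, we obtain ratio $2+4/(\ell-4)$, and for no fixed $\ell$ can a deterministic algorithm guarantee a constant below 2 for all $f$. Our lower bounds compare with the best schedule that ends before the excluded segments. Like SBP, our algorithms use exponential-time search.

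## 1 Introduction

In the Online Dial-a-Ride Problem (OLDARP), a server moves through a graph and carries passengers from their sources to their destinations. It learns of each request only at the request's release time. We consider the variant known as ROLDARP. The server carries one request at a time, rides cannot be interrupted, and each completed ride earns a revenue. The objective is the total revenue earned by a common time limit $T$. This models, for example, a driver who chooses among fares during a shift.

Two restrictions are needed for a constant competitive ratio. First, travel times must be bounded, so every edge weight is at most $T/f$ for a parameter $f>1$. Second, the online server cannot be held responsible for what the optimum earns at the very end. The established guarantee therefore has the form

$$
rev(\mathrm{OPT})\le \rho\cdot rev(\mathrm{ALG})+c, \tag{1}
$$

where $c$ is the revenue that OPT earns in the last $2T/f$ time units. We ask how small $\rho$ can be.

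### 1.1 Related work

Early work on OLDARP, by Feuerstein and Stougie [8] and by Ascheuer, Krumke and Rambau [2], minimized the time needed to serve all requests. Christman and Forcier [7] studied revenue maximization with unit edge weights and obtained ratio 2, up to the revenue of the last request. For weighted graphs, Christman et al. [4] introduced SBP, which alternates between a segment of repositioning and a segment of service. They showed that its ratio lies between 4 and 6.

The closest work to ours is that of Christman, Chung, Jaczko, Li, Westvold and Xu [5], later published with Yuen [6]. They proved (1) for SBP with $\rho=5$, showed that 5 is tight for SBP, and gave a lower bound of 2 for deterministic algorithms. To our knowledge, 5 has remained the best online upper bound. Later progress concerns the offline problem: Anthony et al. [1] analyzed SBP offline, and Ye, Chen and Chen [10] gave a polynomial-time $(1-e^{-1/2}-\varepsilon)$-approximation without release times.

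We use several known ideas. Recomputing a best route as information arrives is the classical Replan strategy; see [2]. Serving a best path in each phase appears in [4], and in Azar and Vardi's algorithm for online TSP with time windows [3]. From [5] we take the separate treatment of rides that cross a segment boundary and of rides that the online server has already served. The latter is also the standard step in analyses of greedy algorithms [9]. Our contribution is a timetable for replanning, together with a fractional cover of the offline schedule that spreads the charge over several decisions.

### 1.2 Our results

Our main result is that the deterministic algorithm Replanned Best Path (RBP) satisfies (1) with $\rho=23/6$ (Section 3). This holds for every $f>1$ and all nonnegative revenues, and does not require the triangle inequality.

RBP may drive empty to a source and then decide to go elsewhere. The general lower bound in [5] allows such moves, but that paper also discusses a stronger form of non-preemption that includes the drive to the pickup. We therefore also study *committed* servers, all of whose moves belong to the service of a request. On metric graphs we give a committed algorithm with $\rho=22/5$, so 5 can be beaten under this restriction too. For $f\ge5$ we prove a lower bound of 3 for deterministic committed algorithms (Section 4).

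Finally, we let the additive term cover the last $\ell$ segments. We obtain ratio 3 for $\ell=3$ and ratio $2+4/(\ell-4)$ for $\ell>4$ (Section 5). For deterministic algorithms, the limiting value 2 is optimal when $f$ is unrestricted, and no finite ratio exists when $\ell<2$ and $f\ge4$ (Section 2.1).

All lower bounds are stated against the best schedule that finishes $\ell$ segments early. We do not determine the optimal ratio for $\ell=2$, and we make no claim of polynomial running time.

## 2 Preliminaries

We rescale time so that a segment has length 1. Thus $T=f$, and the input graph is a finite complete undirected graph with weights in $(0,1]$. It is *metric* if the weights satisfy the triangle inequality. The server starts at an origin at time 0. It may wait at nodes and traverse edges, but it cannot stop or turn around inside an edge.

There are finitely many requests. A request $(s,d,t,p)$ has a source $s$, a destination $d\ne s$, a release time $t\ge0$ and a revenue $p\ge0$. The server serves it by carrying it along the edge from $s$ to $d$, starting no earlier than $t$ and finishing by $T$. If rides may follow shortest paths, replace the weights by shortest-path distances. An online algorithm knows the graph and $T$, and at time $t$ it sees all requests released by $t$.

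We write $rev(X)$ for the revenue of a set of requests or of a schedule. Let $\mathrm{OPT}_\ell$ be the largest revenue of an offline schedule that finishes by time $f-\ell$, or 0 if $f\le\ell$. If the requests that OPT completes in the last $\ell$ segments have revenue at most $c$, then truncating OPT gives

$$
rev(\mathrm{OPT})\le \mathrm{OPT}_\ell+c .
$$

It therefore suffices to bound $\mathrm{OPT}_\ell$. Unless stated otherwise, $\ell=2$. We count time backwards from the offline deadline by setting

$$
\tau_j=f-\ell-j \qquad (j=0,1,2,\dots).
$$

A *timetable* divides time into consecutive *blocks*, the last of which ends at $T$. Each block has finitely many *checkpoints*, including its left endpoint. Let $e(t)$ be the end of the block to which checkpoint $t$ belongs. A *plan at $t$* is a schedule for $[t,e(t)]$ that

- starts at the server's current node,
- serves only requests that are released and unserved at time $t$, and
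- has the server at a node at every later checkpoint of the block and at $e(t)$.

RBP uses the following timetable.

| Block | Interval | Checkpoints |
|---|---|---|
| early, for $m=9,13,17,\dots$ | $[\tau_m,\tau_{m-4}]$ | $\tau_m,\ \tau_{m-1}$ |
| middle | $[\tau_5,\tau_2]$ | $\tau_5,\ \tau_4$ |
| final | $[\tau_2,T]$ | $\tau_2,\ \tau_1,\ \tau_0$ |

> **Algorithm 1: Replanned Best Path (RBP).**
>
> 1. Ignore negative checkpoints, and wait at the origin until the first remaining one.
> 2. At each checkpoint, compute a plan of maximum revenue.
> 3. Follow this plan until the next checkpoint, or until $T$ if there is none.

The server is at a node at every checkpoint, so no ride is interrupted. A best plan can be found by enumerating the server's positions at the remaining checkpoints of the block and the ordered lists of requests served between them.

### 2.1 General lower bounds

We first show that the additive term must cover at least two segments. Lemma 1 of [5] gives a related statement under stronger non-preemption.

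**Lemma 1.** *Let $0\le\ell<2$ and $f\ge4$. For every deterministic algorithm and all constants $\rho,b\ge0$, there is a metric instance with $\mathrm{OPT}_\ell>\rho\cdot rev(\mathrm{ALG})+b$.*

*Proof idea.* A first request draws the server onto a long edge. A much more valuable request then appears out of its reach. The full proof is in Appendix 6.1.

Excluding more segments does not bring the ratio below 2.

**Theorem 2.** *Let $\ell\ge0$ and $f>2\ell+5$. For every deterministic algorithm there is a metric instance with unit revenues in which*

$$
rev(\mathrm{ALG})\le f \qquad\text{and}\qquad \mathrm{OPT}_\ell\ge rev(\mathrm{ALG})+f-2\ell-5 .
$$

*Hence, for fixed $\ell$, no ratio $\rho<2$ holds for all $f$, even with an additive constant.*

*Proof idea.* The adversary replaces each request soon after the server has served it and left. The offline server collects the originals and the replacements together. The full proof is in Appendix 6.1.

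## 3 Upper bound on RBP

Fix an offline schedule $S^*$ that finishes by $\tau_0$ and earns $\mathrm{OPT}_\ell$. We identify it with its set of requests. The two lemmas below hold for every $\ell$.

We divide $S^*$ into *pieces*.

- For $j\ge0$, the piece $I_j$ consists of the rides served entirely inside $[\tau_{j+1},\tau_j]$.
- For $j\ge1$, the piece $C_j$ consists of the ride, if any, that starts strictly before $\tau_j$ and ends strictly after it.

Rides have length in $(0,1]$, so the pieces partition $S^*$. Their chronological order is

$$
\dots,\ I_3,\ C_3,\ I_2,\ C_2,\ I_1,\ C_1,\ I_0 .
$$

Every request in $I_j$ or $C_j$ is released by $\tau_j$. We write unions of pieces by juxtaposition.

**Lemma 3.** *From any node, the server can serve each of the following sets in the stated time, provided its requests have been released. The same holds for every subset.*

- *(a) One piece, in time 2.*
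- *(b) $I_{j+1}C_{j+1}I_j$, in time 3.*
- *(c) $I_{j+2}C_{j+2}I_{j+1}C_{j+1}I_j$, in time 4.*
- *(d) Any two pieces, in time 4.*
- *(e) $C_{j+2}I_{j+1}C_{j+1}I_j$, in time 4.*

*In all cases the server can be at a node exactly one time unit after it starts. In cases (d) and (e) it can also be at a node exactly two time units after it starts.*

*Proof.* In cases (a), (b) and (c), the schedule $S^*$ serves the set within an interval of length 1, 2 and 3, respectively. Use the first time unit to reach the first source of the set, waiting there if necessary. Then copy $S^*$ until the last delivery of the set. For (d), apply (a) twice, allotting two time units to each piece.

For (e), if $C_{j+2}$ is empty, wait one unit and apply (b). Otherwise, serve $C_{j+2}$ in the first two units as in (a), and wait at its destination until these units are over. In $S^*$ this ride ends after $\tau_{j+2}$, and the rest of the set is delivered by $\tau_j$. Copying $S^*$ from this destination therefore serves the rest in two more units.

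To serve a subset, make the same moves and leave out the unwanted passengers. ∎

Say that a set $X\subseteq S^*$ *fits at* checkpoint $t$ if it is released by $t$ and can be served during $[t,e(t)]$ from any starting node, with the server at a node at all later checkpoints of the block and at $e(t)$.

Let $R[t,t']$ be the revenue of the rides that the algorithm serves within $[t,t']$. Let $A$ be the set of requests it has served by $\tau_0$.

**Lemma 4.** *Run Algorithm 1 with any timetable. If $X$ fits at a checkpoint $t\le\tau_0$, then*

$$
rev(X\setminus A)\le R[t,e(t)].
$$

*Proof.* If $t<0$, then $X$ is empty. Otherwise, the requests of $X\setminus A$ are released and unserved at $t$, so some plan at $t$ serves them. The chosen plan is worth at least $rev(X\setminus A)$.

At the next checkpoint of the same block, the unexecuted part of the chosen plan is again a plan. Hence the revenue earned since $t$ plus the revenue remaining in the current plan never decreases during the block. At the end of the block this sum equals $R[t,e(t)]$. ∎

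We can now prove the main theorem.

**Theorem 5.** *On every instance with edge weights at most $T/f$, we have $\mathrm{OPT}_2\le\frac{23}{6}\,rev(\mathrm{RBP})$. In particular, if OPT earns at most $c$ in the last two segments, then*

$$
rev(\mathrm{OPT})\le \frac{23}{6}\,rev(\mathrm{RBP})+c .
$$

*Proof.* We add weighted copies of the inequality in Lemma 4, one for each row of the following table. The last five rows are repeated for $m=9,13,17,\dots$.

| Block | Checkpoint $t$ | $e(t)-t$ | Set $X$ | Weight | Case of Lemma 3 |
|---|---|---|---|---|---|
| final | $\tau_0$ | 2 | $I_0$ | $1$ | (a) |
| final | $\tau_1$ | 3 | $I_1C_1$ | $1$ | (b) |
| final | $\tau_2$ | 4 | $C_3I_2C_2$ | $5/6$ | (e) |
| final | $\tau_2$ | 4 | $I_3C_2$ | $1/6$ | (d) |
| final | $\tau_2$ | 4 | $C_4I_3C_3I_2$ | $1/6$ | (e) |
| final | $\tau_2$ | 4 | $C_5I_4C_4I_3$ | $2/3$ | (e) |
| middle | $\tau_4$ | 2 | $C_4$ | $1/6$ | (a) |
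| middle | $\tau_4$ | 2 | $I_4$ | $1/3$ | (a) |
| middle | $\tau_4$ | 2 | $C_5$ | $1/3$ | (a) |
| middle | $\tau_5$ | 3 | $I_6C_6I_5$ | $1$ | (b) |
| middle | $\tau_5$ | 3 | $I_7C_7$ | $1$ | (b) |
| early | $\tau_{m-1}$ | 3 | $I_{m-1}C_{m-1}$ | $1$ | (b) |
| early | $\tau_m$ | 4 | $I_{m+2}C_{m+2}I_{m+1}C_{m+1}I_m$ | $2/3$ | (c) |
| early | $\tau_m$ | 4 | $I_{m+1}C_{m+1}I_mC_m$ | $1/3$ | (c) |
| early | $\tau_m$ | 4 | $I_{m+2}C_m$ | $1/3$ | (d) |
| early | $\tau_m$ | 4 | $C_{m+2}C_m$ | $1/3$ | (d) |

*Each set fits at its checkpoint.* A row with checkpoint $\tau_j$ uses only pieces of index at least $j$, so its requests have been released. Its set is contained in a set of the indicated case of Lemma 3, and that case takes time $e(t)-t$. A later checkpoint of the same block lies one unit after $t$, or, for $t=\tau_2$ only, two units after $t$. The rows at $\tau_2$ use cases (d) and (e), so all checkpoints are respected.

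*Each piece has total weight 1.* Each of $I_0,C_1,I_1,I_5,C_6,I_6,C_7,I_7$ occurs in exactly one row, of weight 1. The other pieces of index at most 7 receive

$$
\begin{aligned}
C_2,\ I_2,\ C_3&:\quad \tfrac56+\tfrac16=1,\\
I_3,\ C_4&:\quad \tfrac16+\tfrac16+\tfrac23=1,\\
I_4,\ C_5&:\quad \tfrac23+\tfrac13=1 .
\end{aligned}
$$

The early block with parameter $m$ covers the indices $m-1,\dots,m+2$, and these ranges partition the integers from 8 onwards. The pieces $I_{m-1}$ and $C_{m-1}$ occur once with weight 1. The piece $C_m$ occurs three times with weight $1/3$. Each of the remaining five pieces receives $2/3+1/3$.

*No block is charged too much.* Set aside the row at $\tau_0$. The other weights sum to

$$
1+\tfrac56+\tfrac16+\tfrac16+\tfrac23=\tfrac{17}{6}
$$

in the final block, to $\tfrac16+\tfrac13+\tfrac13+1+1=\tfrac{17}{6}$ in the middle block, and to $\tfrac83$ in each early block. Since $R[t,e(t)]$ is at most the revenue of the whole block, Lemma 4 gives

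$$
rev(S^*\setminus A)\le \tfrac{17}{6}\,rev(\mathrm{RBP})+R[\tau_0,T].
$$

Finally, $rev(S^*\cap A)\le rev(A)$, and $rev(A)+R[\tau_0,T]=rev(\mathrm{RBP})$. Adding the two bounds yields $rev(S^*)\le\frac{23}{6}\,rev(\mathrm{RBP})$. ∎

## 4 Committed servers

A *committed* server either waits where it is, or chooses a released request, drives directly to its source and serves it. It cannot revoke a choice. In this section the graph is metric and $\ell=2$.

By the triangle inequality, any schedule for requests that are already released can be made committed without delaying a delivery: go directly from each destination to the next source. We call this *shortcutting*.

### 4.1 Lower bound for committed servers

**Theorem 6.** *Let $f\ge5$, $0\le\rho<3$ and $b\ge0$. For every deterministic committed algorithm there is a metric instance with $\mathrm{OPT}_2>\rho\cdot rev(\mathrm{ALG})+b$.*

*Proof idea.* The adversary offers a chain of a short ride, a unit ride and another short ride. A server that commits late serves only one of them. A server that commits early is busy when more valuable requests appear. The full proof is in Appendix 6.2.

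### 4.2 Upper bound for committed servers

A committed server cannot reconsider at $\tau_1$ after driving to a source. We compensate by favoring revenue that is earned before $\tau_0$. In the algorithm below, all sequences consist of released, unserved requests and are served in the committed manner. Steps at negative times are skipped.

> **Algorithm 2: Committed Best Path (CBP).**
>
> 1. At each time $\tau_m$ with $m\in\{5,8,11,\dots\}$, serve a most valuable sequence that can be completed by $\tau_{m-3}$.
> 2. At $\tau_2$, consider pairs of disjoint sequences $(P,Q)$ such that $P$ takes at most two units from the current node, and $Q$ takes at most two units from the node where $P$ ends. Choose a pair maximizing $rev(P)+\frac25 rev(Q)$. Serve $P$ and wait until $\tau_0$.
> 3. At $\tau_0$, serve a most valuable sequence that can be completed by $T$.

**Theorem 7.** *On every metric instance with edge weights at most $T/f$, we have $\mathrm{OPT}_2\le\frac{22}{5}\,rev(\mathrm{CBP})$. Hence CBP satisfies (1) with $\rho=22/5$.*

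*Proof.* Let $G_1,G_2,G_3$ be the revenues earned in Steps 1, 2 and 3. Let $A$ again be the set served by $\tau_0$, so $rev(A)=G_1+G_2$. Write $v(X)=rev(X\setminus A)$.

By Lemma 3(b) and shortcutting, the sequence chosen at $\tau_m$ in Step 1 is worth at least $v(I_jC_j)$ for each $j\in\{m,m+1,m+2\}$. If $\tau_m<0$, these pieces are empty. Likewise, Lemma 3(a) shows that $G_3$ is at least each of $v(I_1)$, $v(C_1)$ and $v(I_0)$. Thus

$$
\sum_{j\ge5}v(I_jC_j)\le 3G_1,\qquad v(I_1C_1I_0)\le3G_3. \tag{2}
$$

For the six remaining pieces, we claim that every row of the next table satisfies

$$
v(X)+\tfrac25\,v(Y)\le G_2+\tfrac25\,G_3. \tag{3}
$$

| $X$ | $Y$ | Weight | Interval containing all their delivery times in $S^*$ |
|---|---|---|---|
| $I_4$ | $C_4I_3$ | $1$ | $[\tau_5,\tau_3]$ |
| $C_4$ | $I_3C_3I_2$ | $0.60$ | $[\tau_4,\tau_2]$ |
| $I_3$ | $C_3I_2$ | $0.36$ | $[\tau_4,\tau_2]$ |
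| $C_3$ | $I_2C_2$ | $0.62$ | $[\tau_3,\tau_1]$ |
| $I_2$ | $C_2$ | $0.08$ | not needed |
| $C_2$ | $I_2$ | $0.74$ | not needed |

If $\tau_2<0$, all these pieces are empty. Otherwise they are released by $\tau_2$. The sequence $Q$ chosen in Step 2 is a candidate in Step 3, so the right side of (3) is at least the maximum computed in Step 2. It suffices to exhibit a candidate pair worth at least the left side.

In the last two rows, take $P=X\setminus A$ and $Q=Y\setminus A$, and apply Lemma 3(a) to each.

In each of the first four rows, delete $A$ from all pieces. If nothing remains, (3) is trivial. Otherwise let $P$ be the earliest piece that is still nonempty, and let $Q$ consist of the later pieces of the row. By Lemma 3(a), $P$ takes at most two units. All deliveries of the row lie in an interval of length 2, so copying $S^*$ from the last delivery of $P$ serves $Q$ within two units. Shortcutting makes both sequences committed. If $X\setminus A$ is nonempty, the pair is worth exactly the left side of (3). If it is empty, the pair is worth at least $\frac25v(Y)$. This proves (3).

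Add the six inequalities with the given weights, which sum to $3.4$. The coefficients of the pieces on the left are

$$
\begin{aligned}
I_4&:\ 1, & C_3&:\ 0.62+0.4(0.60+0.36)=1.004,\\
C_4&:\ 0.60+0.4=1, & I_2&:\ 0.08+0.4(0.60+0.36+0.62+0.74)=1.008,\\
I_3&:\ 0.36+0.4(1+0.60)=1,\quad & C_2&:\ 0.74+0.4(0.62+0.08)=1.02 .
\end{aligned}
$$

All are at least 1, so $v(I_4C_4I_3C_3I_2C_2)\le3.4\,G_2+1.36\,G_3$. Together with (2), this gives

$$
rev(S^*)\le rev(A)+v(S^*)\le 4\,G_1+4.4\,G_2+4.36\,G_3\le\tfrac{22}{5}\,rev(\mathrm{CBP}).
$$

∎

## 5 Excluding more segments

We return to general weights in $(0,1]$ and let the additive term cover $\ell>2$ segments. Longer blocks are now possible, and one checkpoint per block suffices.

**Theorem 8.** *Let $\rho_3=3$, and let $\rho_\ell=2+4/(\ell-4)$ for $\ell>4$. For each of these values of $\ell$ there is a deterministic algorithm with $\mathrm{OPT}_\ell\le\rho_\ell\cdot rev(\mathrm{ALG})$ on every instance with edge weights at most $T/f$. Thus, if OPT earns at most $c$ in the last $\ell$ segments, then*

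$$
rev(\mathrm{OPT})\le\rho_\ell\cdot rev(\mathrm{ALG})+c .
$$

*Proof.* We run Algorithm 1 with timetables whose only checkpoints are the left endpoints of blocks. The last block is $[\tau_0,T]$.

*Case $\ell=3$.* Give all earlier blocks length 4. By Lemma 3(b), the sets $I_1C_1I_0$, $I_2C_2$ and $I_3C_3$ fit at $\tau_0$. By Lemma 3(c), the sets $I_{m+1}C_{m+1}I_mC_m$ and $I_{m+3}C_{m+3}I_{m+2}C_{m+2}$ fit at $\tau_m$ for $m=4,8,\dots$. These sets partition $S^*$, so Lemma 4 gives

$$
rev(S^*\setminus A)\le 2\,rev(A)+3R[\tau_0,T].
$$

Adding $rev(A)$ proves the bound.

*Case $\ell>4$.* Give every block length $\ell$. For a checkpoint $t$, let $W_t$ be the set of requests that $S^*$ picks up in $[t-\ell,t)$. These sets partition $S^*$. The *offset* of a request in $W_t$ is its pickup time minus $t-\ell$. For $a\in[0,\ell)$, obtain $X_a$ from $W_t$ by deleting the requests whose offset lies in $[a,a+4)$ modulo $\ell$.

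The set $X_a$ fits at $t$. If $a+4\le\ell$, it consists of two groups, with offsets in $[0,a)$ and in $[a+4,\ell)$. Copying $S^*$ serves them in at most $a+1$ and $\ell-a-3$ units. Driving to their first sources takes at most two more units, for a total of at most $\ell$. If $a+4>\ell$, the remaining offsets lie in one interval of length $\ell-4$, and $\ell-2$ units suffice.

For uniformly random $a$, each request of $W_t$ lies in $X_a$ with probability $1-4/\ell$. Averaging Lemma 4 gives

$$
(1-4/\ell)\,rev(W_t\setminus A)\le R[t,e(t)].
$$

Summing over the blocks and adding $rev(A)$ yields

$$
rev(S^*)\le\Bigl(\frac{\ell}{\ell-4}+1\Bigr)rev(\mathrm{ALG})=\rho_\ell\cdot rev(\mathrm{ALG}).
$$

∎

By Theorems 2 and 8, the best deterministic ratio against $\mathrm{OPT}_\ell$ that is valid for all $f$ tends to exactly 2 as $\ell\to\infty$.

## 6 Appendix

Every graph in this appendix has weight 1 on all edges except those of a matching. We call the ends of a matching edge a *pair*. Every triangle has at least two edges of weight 1, so these graphs are metric. Each graph is fixed before any request is released.

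### 6.1 Proofs of the general lower bounds

*Proof of Lemma 1.* Since $\mathrm{OPT}_\ell$ is nonincreasing in $\ell$, we may assume $1<\ell<2$. Put $H=f-\ell$ and $u=(2-\ell)/2$. The graph has three unmatched nodes, one of them the origin, and two pairs of weight $\lambda$ for every multiple $\lambda$ of $u$ in $(0,1)$.

At time $H-1$, release a request of revenue $K>b$ between two unmatched nodes. Choose its source to differ from the node that the server occupies or is heading to. Since $H-1\ge1$, an offline server can complete it by $H$. The online server can serve it only if it starts an edge of weight 1 at some time in $[H-1,f-2]$. If it does not, it earns nothing and we are done.

Otherwise let $z$ be the first such time. The interval $(f-2-z,\ H-z)$ has length $2u$ and lies in $(0,1)$, so it contains a multiple $\lambda$ of $u$. Choose a pair of weight $\lambda$ that does not contain the node the server is now heading to. At time $H-\lambda>z$, release a request on this pair with revenue greater than $\rho K+b$. An offline server can complete it by $H$. The online server cannot complete it before $z+2+\lambda>f$, and so earns at most $K$. ∎

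*Proof of Theorem 2.* Put $H=f-\ell$ and $n=\lfloor H\rfloor-1$. The graph consists of the origin and $n$ pairs of weight $\eta=1/(4f)$. At time 0, release one request on each pair. Whenever the server has served a pair's request and leaves that pair at a time $z\le H-2$, release a replacement with the same source and destination at time $z+\frac12$. All revenues are 1.

Let $N$ be the number of requests the algorithm serves. It serves at most one per visit to a pair, and each visit is preceded by an edge of weight 1. Hence $N\le f$. At most $\ell+3$ visits meet the interval $(H-2,f]$, so at least $N-\ell-3$ requests are replaced. The total number of requests is therefore at least

$$
n+N-\ell-3\ \ge\ N+f-2\ell-5,
$$

and at most $2f$.

An offline server can serve all of them by $H$. Order the pairs by their latest release times. Replacements are released at least one unit apart and no later than $H-\frac32$. So the $k$th pair from the end has all its requests released by $\max\{0,\,H-k-\frac12\}$.

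Start serving the first pair at time $H-n\ge1$, and visit the pairs in order. Service at the $k$th pair from the end starts no earlier than $H-k$, so there is no waiting. The moves between pairs take $n-1$ units. All moves within pairs together take at most $2f\cdot2\eta=1$ unit. The schedule thus finishes by $H$.

For the last assertion we may assume $1\le\rho<2$. Then $\mathrm{OPT}_\ell-\rho N\ge(2-\rho)f-2\ell-5$, which is unbounded as $f$ grows. ∎

### 6.2 Proof of the lower bound for committed servers

*Proof of Theorem 6.* Put $H=f-2\ge3$. An *$\eta$-chain* has four nodes $q_1,q_2,q_3,q_4$, where $\{q_1,q_2\}$ and $\{q_3,q_4\}$ are pairs of weight $\eta$. To *offer* it is to release the rides $q_1q_2$, $q_2q_3$ and $q_3q_4$, with equal revenues, at time $H-1-2\eta$. For $\eta\le\frac14$, an offline server can complete all three by $H$.

The graph consists of the origin, a $\frac14$-chain, a $\frac1{20}$-chain, and one further pair of weight $\lambda$ for each multiple $\lambda$ of $\frac1{100}$ in $(0,1)$.

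Suppose a chain has been offered, and the server first commits to one of its rides at time $H-x$. At that moment it is outside the chain, at distance 1 from all four nodes. We make two observations.

1. *If $x<\eta$, the server serves at most one ride of the chain.* Serving any two takes at least $2+\eta$ units, and only $2+x$ remain. The conclusion also holds if the server never commits to the chain.

2. *If $\eta\le x\le1+\eta/2$, the adversary wins.* The interval $(x-\eta,\ \min\{x,1\})$ has length at least $\eta/2>\frac1{100}$, so it contains one of the weights $\lambda$. At time $H-\lambda>H-x$, release an arbitrarily valuable request on the corresponding pair. An offline server can complete it by $H$. The online server is busy until at least $H-x+1+\eta$, so it cannot complete this request before $H-x+2+\eta+\lambda>T$.

Now offer the $\frac14$-chain with revenue $K$ per ride, where $(3-\rho)K>b$. Suppose the server does not commit before $H-\frac98$. Then either the second observation applies, or the server earns at most $K$ against $3K$. In both cases we are done.

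If the server commits before $H-\frac98$, it is busy until at least $H-\frac32+\frac54=H-\frac14$. Offer the $\frac1{20}$-chain with revenue $M$ per ride. This happens at time $H-\frac{11}{10}$, after the commitment has been observed. A first commitment to this chain has $x\le\frac14$, so one of the two observations applies. In the second case we are done. In the first case the server earns at most $M+3K$, while $\mathrm{OPT}_2\ge3M$. Choosing $M$ with $(3-\rho)M>3\rho K+b$ completes the proof. ∎
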